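# False roots in maximum likelihood curve estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression curve can be estimated by alternating a kernel estimate of the error density with a local likelihood fit. The existing consistency proof assumes that the limiting likelihood equations have no false root. We examine how far this assumption can be removed. Throughout, the errors are independent of the covariates and have a positive, continuously differentiable density that satisfies an integrability condition, and the design density is positive and smooth on a cube. In nonparametric regression, no such error density admits a continuous false root, so the assumption is redundant. In the partial linear model with a scalar linear covariate it is not: for every such design, some nearly normal error density produces arbitrarily many continuous false roots, all of them local maxima of the limiting likelihood. For unimodal errors, neither model has a bounded false root, and a gridded, trimmed version of the algorithm on a bounded parameter set is consistent from every starting value. With two modes, the same algorithm can stay away from the true coefficient forever.

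Key words and phrases: Identification; local likelihood; minimum entropy; partial linear model; unimodality.

## 1 Introduction

Consider $n$ independent observations from the nonparametric regression model

$$Y=g(X)+\varepsilon, \tag{1.1}$$

or from the partial linear model

$$Y=g(X)+Z'\gamma+\varepsilon. \tag{1.2}$$

Here $X\in[0,1]$, $Z\in[0,1]^d$, and $\varepsilon$ is independent of the covariates with unknown density $f$. We regard (1.1) as the case $d=0$. The paper *Maximum likelihood curve estimation*, cited below as MLCE, fits these models by alternating two operations: estimate $f$ from the current residuals, and maximize the resulting local likelihood. It states consistency, asymptotic normality and efficiency for the limit of the iteration. These statements rest on its Condition 5, which requires the population likelihood equations to have only the true root. MLCE gives no density for which the condition holds and none for which it fails. It also leaves the behavior of the iteration unexamined.

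Related work mostly avoids the question. Linton and Xiao (2007) estimate the error score from the residuals of a consistent preliminary fit; see Young, Shah and Samworth (2026) for a recent method that also uses an estimated score. Maximizing a likelihood with an estimated density amounts to minimizing the entropy of the residuals. That principle is studied by Wolsztynski et al. (2005) and, for the quadratic Rényi entropy, by Hu et al. (2013) and Fan et al. (2016), whose consistency theorems concern global minimizers. Chen and Geman (2008) identify the global minimum for mixtures of shifted symmetric unimodal laws. In blind source separation, multimodal laws are known to create false entropy minima (Vrins et al., 2007). We know of no earlier result that excludes all false stationary points in (1.1) or (1.2) for a class as wide as the unimodal laws.

Our aim is to find where Condition 5 can be deleted and to show by examples where it cannot. Under the regularity conditions C1 and C2 of Appendix A, the answers are as follows.

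| Model and candidate curves | Unimodal $f$ | General $f$ |
|---|---|---|
| (1.1), continuous | no false root | no false root |
| (1.1), bounded with jumps | no false root | a false root for a bimodal $f$ |
| (1.2), continuous | no false root | for every design with $d=1$, many false roots for some $f$ |

The main requirement in C1 is slightly stronger than finite Fisher information. It holds for finite normal mixtures and for logistic, extreme value and Student errors, including Cauchy errors. It excludes uniform errors.

Section 2 introduces the equations and the algorithm. Section 3 treats model (1.1), and Section 4 treats unimodal errors in both models. Section 5 gives three counterexamples. Conditions and proofs are in the appendices.

## 2 Estimation

For a candidate $(\alpha,\beta)$ for $(g,\gamma)$, put

$$u=g-\alpha,\qquad w=\gamma-\beta,\qquad U=u(X)+Z'w .$$

The residual is $\varepsilon+U$. Let $\mu$ be the law of $U$, and define

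$$q_\mu(y)=\int f(y-t)\,d\mu(t),\qquad L_\mu(t)=E\log q_\mu(\varepsilon+t),\qquad H(\mu)=-\int L_\mu\,d\mu. \tag{2.1}$$

Thus $q_\mu$ is the residual density, $H(\mu)$ is its entropy, and $-H(\mu)$ is the limiting profile log likelihood. With dots denoting derivatives, the limiting likelihood equations are

$$E\{\dot L_\mu(U)\mid X=x\}=0\quad(0\le x\le1),\qquad E\{Z\dot L_\mu(U)\}=0. \tag{2.2}$$

They are the stationarity conditions for $H$; see (A.3). Adding a constant to $u$ affects neither $H$ nor (2.2). A *false root* is a solution of (2.2) for which $u$ is bounded and measurable and $U$ is not almost surely constant.

We next specify the sample algorithm. Divide $[0,1]$ into $m$ equal intervals $I_j$ with midpoints $x_j$, and let $\mathcal G$ be the set of functions constant on each $I_j$. Write $\operatorname{osc}\alpha=\sup\alpha-\inf\alpha$, and fix $M>0$. Call $\alpha\in\mathcal G$ *feasible* if $\operatorname{osc}\alpha\le M$ and $\|\alpha\|_\infty\le2M$. A *state* is a pair $(\alpha,\beta)$ with $\alpha$ feasible, $\alpha(0)=0$ and $|\beta|\le M$. Let $K_h=K(\cdot/h)/h$ and $\mathcal K_\hbar=\mathcal K(\cdot/\hbar)/\hbar$ be kernels, and let $\eta>0$ be a trimming level.

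- **Step 0.** Take any state $(g^{(0)},\gamma^{(0)})$.

- **Sweep $k$.** Write $(\alpha,\beta)=(g^{(k-1)},\gamma^{(k-1)})$.

  (a) Compute
  $$\widehat f(y)=\frac1n\sum_{i=1}^n\mathcal K_\hbar\{Y_i-\alpha(X_i)-Z_i'\beta-y\},\qquad \widehat l(y)=\log\max\{\widehat f(y),\eta\}.$$

  (b) Form the local linear likelihoods
  $$\widehat Q_j(a)=\max_{|b|\le M}\frac1n\sum_{i=1}^n\widehat l\{Y_i-Z_i'\beta-a-b(X_i-x_j)\}K_h(X_i-x_j),$$
  and choose a feasible $\alpha^+$ maximizing $\sum_j\widehat Q_j\{\alpha^+(x_j)\}$.

  (c) Choose $\beta^+$ to maximize, over $|\tilde\beta|\le M$,
  $$\widehat J(\alpha^+,\tilde\beta)=\frac1n\sum_{i=1}^n\widehat l\{Y_i-\alpha^+(X_i)-Z_i'\tilde\beta\}.$$

  (d) Set $g^{(k)}=\alpha^+-\alpha^+(0)$ and $\gamma^{(k)}=\beta^+$.

All maximizations are global, and ties may be broken arbitrarily.

**Remark 1.** This is the algorithm of MLCE, recentered after each sweep, with three safeguards. The curve is computed on a grid. The density estimate is trimmed, as is customary in adaptive estimation (Bickel, 1982), so that its logarithm exists. The search is bounded. Theorems 2, 4 and 7 concern this version, for which we do not study rates or efficiency. The other theorems concern (2.2) and do not involve the safeguards.

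**Remark 2.** In model (1.1), Condition 5 of MLCE says exactly that $u\equiv0$ is the only continuous solution of (2.2) with $u(0)=0$. The version printed there for (1.2) displays only one equation. We use the full system (2.2), which corresponds to steps (b) and (c).

## 3 Large sample properties

In model (1.1), the likelihood score controls the error of any curve without large jumps.

**Theorem 1** *Consider model (1.1) under Condition C1. For every $R>0$ there are $c,\Delta>0$, depending only on $f$ and $R$, such that*

$$\sup_{0\le x\le1}|\dot L_\mu\{u(x)\}|\ \ge\ c\operatorname{osc}u \tag{3.1}$$

*whenever $\|u\|_\infty\le R$ and $u$ is continuous apart from finitely many jumps, each of size at most $\Delta$.*

**Corollary 1** *In model (1.1), Condition 5 of MLCE holds for every density satisfying C1.*

No shape restriction on $f$ and no modulus of continuity for $u$ is needed. A nonconstant continuous root would make $L_\mu$ constant on an interval containing the support of $\mu$. This is impossible, because $\int\ddot L_\mu\,d\mu$ is minus the Fisher information of $q_\mu$, a form of de Bruijn's identity (Stam, 1959). For normal noise, Smith (1971) excluded such flat pieces by analytic continuation in a channel capacity problem. That argument is unavailable for a density that is merely smooth.

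Inequality (3.1) has the following sample counterpart.

**Theorem 2** *Consider model (1.1) under Conditions C1–C4. There is $\Delta>0$, depending only on $f$ and $M$, with the following property. Let $\widehat g$ be a data-dependent state such that, with $\widehat f$ computed from $\widehat g$,*

$$\max_j\Big[\max_{|a|\le2M}\widehat Q_j(a)-\widehat Q_j\{\widehat g(x_j)\}\Big]=o_p(1).$$

*If the jumps of $\widehat g$ are at most $\Delta$, then $\|\widehat g-g\|_\infty\to0$ in probability.*

## 4 Applications to partial linear models

The equation for $\gamma$ constrains only an average of $\dot L_\mu$, so Theorem 1 does not apply to it. A different argument works when $f$ is *unimodal*, that is, nondecreasing up to some point and nonincreasing after it. Neither symmetry nor log concavity is assumed.

**Theorem 3** *Let $f$ be unimodal and satisfy C1. Every bounded nondegenerate $U$ independent of $\varepsilon$ satisfies*

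$$D(\mu):=-E\{U\dot L_\mu(U)\}>0, \tag{4.1}$$

*and the entropy of $\varepsilon+sU$ is strictly increasing in $s\ge0$. In particular, (2.2) has no false root in either model.*

**Remark 3.** Theorem 3 excludes false stationary points in any linear space of bounded regression functions containing the truth, such as an additive model. It also says that the mutual information between $U$ and $sU+\varepsilon$ increases with $s$. For normal noise this follows from data processing. Guo et al. (2005) give derivative formulas for general noise, and Aishwarya et al. (2023) obtain related entropy comparisons under symmetry assumptions.

Inequality (4.1) leads to a global guarantee for the iteration.

**Theorem 4** *In either model, assume C1–C4 and let $f$ be unimodal. For every $\delta>0$ there is $k_0$, not depending on $n$, such that with probability tending to one,*

$$\|g^{(k)}-g\|_\infty+|\gamma^{(k)}-\gamma|\le\delta$$

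*simultaneously for all starting states and all $k\ge k_0$.*

Thus neither an identification condition nor a consistent initial estimator is required. This matters for Cauchy errors, for which the least squares start suggested in MLCE is inconsistent.

## 5 Examples

We now show that the restrictions on jumps, on the model and on the number of modes cannot simply be dropped. Let $\varphi$ be the standard normal density, and let $f_\sigma$ be the density of

$$\tfrac12N(-1,\sigma^2)+\tfrac12N(1,\sigma^2).$$

Up to scale, $f_{1/4}$ is the error density of simulation Models 2 and 4 in MLCE.

**Theorem 5** *Consider model (1.1) under C2, with $f=f_\sigma$ and $0<\sigma\le1/4$. For some $t\in(1/2,3/2)$, the function equal to $-t$ below the median of $X$ and to $t$ from the median onward is a false root.*

The bound on jumps in Theorem 1 is therefore needed, and Theorem 3 fails with two modes. The mechanism, an overlap of modes, is the one that Vrins et al. (2007) found in source separation.

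In the partial linear model, continuity of the curve gives no such protection. This is so for every design allowed by C2, whatever the dependence between $X$ and $Z$.

**Theorem 6** *Consider model (1.2) with $d=1$ and any design satisfying C2. Fix $\lambda\in(0,1)$ and an integer $N\ge1$. Let*

$$f(y)=C_\omega\,\varphi(y)(1+\lambda\cos\omega y), \tag{5.1}$$

*where $C_\omega$ is the normalizing constant. For all sufficiently large $\omega$, equations (2.2) have $N$ false roots $(u,w)$ with continuous $u$, $u(0)=0$, and distinct nonzero values of $w$. Each is a local minimum of $H$ in the norm $\|u\|_\infty+|w|$, and each has norm $O(1/\omega)$.*

The density (5.1) is symmetric and analytic, has normal tails, and satisfies C1. Its ratio to $\varphi$ is uniformly as close to one as we wish when $\lambda$ is small. Hence the analogue of Corollary 1 cannot be recovered by asking for more derivatives or moments of $f$.

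One might hope that global maximization in steps (b) and (c) always escapes a false local minimum. The last example shows otherwise.

**Theorem 7** *Consider model (1.2) with $d=1$, $g=0$, $\gamma=0$, $M\ge7$, $f=f_\sigma$ and $X$ uniform, and assume C4. For every sufficiently small $\sigma$ there are $\delta>0$ and a positive, infinitely differentiable density on $[0,1]$ with the following property. If $Z$ has this density and is independent of $X$, then with probability tending to one, every run with*

$$\|g^{(0)}\|_\infty+|\gamma^{(0)}+6|\le\delta$$

*satisfies $|\gamma^{(k)}-\gamma|\ge5$ for all $k$.*

All assumptions of Theorem 4 hold here, except that $f$ has two modes. The theorem makes no claim about runs started at a consistent estimator.

## References

Aishwarya, G., Alam, I., Li, D., Myroshnychenko, S. and Zatarain-Vera, O. (2023). Entropic exercises around the Kneser–Poulsen conjecture. *Mathematika*, **69**, 841-866.

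Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.*, **10**, 647-671.

Chen, T.-L. and Geman, S. (2008). On the minimum entropy of a mixture of unimodal and symmetric distributions. *IEEE Trans. Inform. Theory*, **54**, 3166-3174.

Fan, J., Hu, T., Wu, Q. and Zhou, D.-X. (2016). Consistency analysis of an empirical minimum error entropy algorithm. *Appl. Comput. Harmon. Anal.*, **41**, 164-189.

Grippo, L. and Sciandrone, M. (2000). On the convergence of the block nonlinear Gauss–Seidel method under convex constraints. *Oper. Res. Lett.*, **26**, 127-136.

Guo, D., Shamai, S. and Verdú, S. (2005). Additive non-Gaussian noise channels: mutual information and conditional mean estimation. *Proc. IEEE Int. Symp. Inform. Theory*, 719-723.

Hu, T., Fan, J., Wu, Q. and Zhou, D.-X. (2013). Learning theory approach to minimum error entropy criterion. *J. Mach. Learn. Res.*, **14**, 377-397.

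Linton, O. and Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory*, **23**, 371-413.

MLCE. *Maximum likelihood curve estimation*. Manuscript.

Smith, J. G. (1971). The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control*, **18**, 203-219.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, **2**, 101-112.

van der Vaart, A. W. and Wellner, J. A. (1996). Weak Convergence and Empirical Processes. New York: Springer.

Vrins, F., Pham, D.-T. and Verleysen, M. (2007). Mixing and non-mixing local minima of the entropy contrast for blind source separation. *IEEE Trans. Inform. Theory*, **53**, 1030-1042.

Wolsztynski, E., Thierry, E. and Pronzato, L. (2005). Minimum-entropy estimation in semi-parametric models. *Signal Processing*, **85**, 937-949.

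Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.

## Appendix A: Conditions and Proofs of Theorems 1 and 2

**Conditions:**

C1. The density $f$ is positive and continuously differentiable on $\mathbb R$, and $E|\log f(\varepsilon)|<\infty$. For every $R>0$, $E\Lambda_R(\varepsilon)^2<\infty$, where $\Lambda_R(y)=\sup_{|t|\le R}|(\dot f/f)(y+t)|$.

C2. The pair $(X,Z)$ has a positive, continuously differentiable density $p(x,z)$ on $[0,1]^{1+d}$. The density of $X$ is written $p(x)$.

C3. The curve $g$ is Lipschitz, $g(0)=0$, $\operatorname{osc}g<M$ and $|\gamma|\le M$.

C4. The kernels $K\ge0$ and $\mathcal K$ are symmetric, Lipschitz, supported on $[-1,1]$, and integrate to one. Also $\eta\to0$ and
$$h+\hbar+\frac1m+\frac{m}{n\hbar^2}+\frac1{nh^2}=o(\eta^2).$$

For example, C4 allows the bandwidths $h=n^{-1/5}$ and $\hbar=n^{-1/6}$, which lie in the range suggested by MLCE, with $m\asymp n^{1/2}$ and $\eta=1/\log n$.

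Condition C1 gives $\int|\dot f|<\infty$, so $f$ is bounded and vanishes at infinity. It then gives $\int\dot f^2<\infty$, so $f$ is Hölder continuous of order $1/2$. Every $q_\mu$ inherits these properties with the same constants.

Let $\mathcal P_R$ be the weakly compact set of laws on $[-R,R]$. A *$\zeta$-maximizer* of a function is a point at which it is within $\zeta$ of its maximum. We write $\mathrm{KL}$ for Kullback–Leibler divergence, and $C$ for a constant that may change from line to line.

**Lemma 1** *Under C1, the functions $L_\mu(t)$, $\dot L_\mu(t)$ and $\ddot L_\mu(t)$ exist and are jointly continuous on $\mathcal P_R\times[-R,R]$. For $\mu,\nu\in\mathcal P_R$,*

$$\int\dot L_\mu\,d\mu=0,\qquad \int\ddot L_\mu\,d\mu=-\int\frac{\dot q_\mu^2}{q_\mu}<0, \tag{A.1}$$

$$H(\nu)=-\int L_\mu\,d\nu-\mathrm{KL}(q_\nu,q_\mu). \tag{A.2}$$

*If $U$ and $V$ are bounded and $\mu_s$ is the law of $U+sV$, then*

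$$\frac{d}{ds}H(\mu_s)\Big|_{s=0}=-E\{V\dot L_{\mu_0}(U)\}. \tag{A.3}$$

**Proof of Lemma 1.** The score $\psi_\mu=\dot q_\mu/q_\mu$ is a weighted average of translates of $\dot f/f$. For $|t|\le R$, therefore,

$$|\psi_\mu(y+t)|\le\Lambda_{2R}(y),\qquad |\log q_\mu(y+t)-\log f(y)|\le2R\Lambda_{2R}(y),$$

where the second bound uses the mean value theorem for $\log f$. By dominated convergence, $L_\mu(t)$ and $\dot L_\mu(t)=E\psi_\mu(\varepsilon+t)=\int f(y-t)\psi_\mu(y)\,dy$ are jointly continuous. So is

$$-E\{(\dot f/f)(\varepsilon)\psi_\mu(\varepsilon+t)\}=-\int\dot f(y-t)\psi_\mu(y)\,dy,$$

whose integrand on the left is dominated by $\Lambda_{2R}(\varepsilon)^2$. Integrating over an interval of $t$ and using Fubini's theorem identifies this function with $\ddot L_\mu(t)$. Integrating the two derivative formulas against $\mu$ gives (A.1). Identity (A.2) follows from $\int L_\mu\,d\nu=\int q_\nu\log q_\mu$.

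By (A.2), $H(\mu_s)-H(\mu_0)$ lies between

$$-E\{L_{\mu_s}(U+sV)-L_{\mu_s}(U)\}\quad\text{and}\quad -E\{L_{\mu_0}(U+sV)-L_{\mu_0}(U)\}.$$

Dividing by $s$ and using joint continuity proves (A.3). ∎

**Proof of Theorem 1.** By Lemma 1 and compactness, there is $\iota>0$ with $\int\ddot L_\mu\,d\mu\le-\iota$ for all $\mu\in\mathcal P_R$. Choose $\Delta>0$ such that $|\ddot L_\mu(s)-\ddot L_\mu(t)|\le\iota/2$ whenever $\mu\in\mathcal P_R$, $s,t\in[-R,R]$ and $|s-t|\le2\Delta$.

Let $A$ be the closure of the range of $u$, and let $S=\sup_A|\dot L_\mu|$, which is the left side of (3.1). Since $\mu(A)=1$, some $t_0\in A$ has $\ddot L_\mu(t_0)\le-\iota$. Hence $\ddot L_\mu\le-\iota/2$ on $T=[t_0-2\Delta,t_0+2\Delta]\cap[-R,R]$.

If $A\subset T$, comparing $\dot L_\mu$ at the extreme points of $A$ gives $2S\ge(\iota/2)\operatorname{osc}u$. Otherwise, since the jumps are at most $\Delta$, the set $A$ contains a point $t_1$ with $\Delta\le|t_1-t_0|\le2\Delta$. Then

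$$2S\ge\iota\Delta/2\ge\iota\Delta\operatorname{osc}u/(4R).$$

This proves (3.1). Corollary 1 follows, since $u\equiv0$ is a root by (A.1). ∎

For the sample results take $R=3M+2M\sqrt d$. For a state $(\alpha,\beta)$ with law $\mu$, define

$$Q(x,a)=E[L_\mu\{g(x)-a+Z'w\}\mid X=x],$$

$$J_\mu(\tilde\alpha,\tilde\beta)=EL_\mu\{g(X)-\tilde\alpha(X)+Z'(\gamma-\tilde\beta)\}.$$

Put $\widehat p_j=n^{-1}\sum_iK_h(X_i-x_j)$.

**Lemma 2** *Under C1–C4, the $\widehat p_j$ lie between two positive constants with probability tending to one. Moreover, each of*

$$\frac{\widehat Q_j(a)}{\widehat p_j}-Q(x,a),\qquad \frac1m\sum_j\widehat Q_j\{\tilde\alpha(x_j)\}-J_\mu(\tilde\alpha,\beta),\qquad \widehat J(\tilde\alpha,\tilde\beta)-J_\mu(\tilde\alpha,\tilde\beta)$$

*is $o_p(1)$, uniformly over states, $j$, $x\in I_j$, $|a|\le2M$, feasible $\tilde\alpha$ and $|\tilde\beta|\le M$.*

**Proof of Lemma 2.** Over a class of sets of VC dimension $v$, empirical and true probabilities differ uniformly by $O_p\{(v/n)^{1/2}\}$, with a universal constant (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). The sets $\{Y-\alpha(X)-Z'\beta\le y\}$, $\alpha\in\mathcal G$, are defined by signs of functions in a linear space of dimension at most $m+d+2$. Thus all empirical residual distribution functions have uniform error $O_p\{(m/n)^{1/2}\}$. Integration by parts and Hölder continuity give

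$$\|\widehat f-q_\mu\|_\infty=O_p\{\hbar^{-1}(m/n)^{1/2}+\hbar^{1/2}\}=o_p(\eta).$$

We may therefore replace $\widehat l$ by $l=\log\max(q_\mu,\eta)$, at a uniform cost of $o_p(1)$. The total variation of $l$ and its Hölder constant of order $1/2$ are both at most $C/\eta$. A second integration by parts shows that the average of $l$ in $\widehat J$ differs from its expectation by $O_p\{\eta^{-1}(m/n)^{1/2}\}=o_p(1)$.

For the local averages, the sets $\{X\le x,\ \varepsilon+Z'w\le y\}$ have bounded VC dimension. Since $K_h$ has variation $O(1/h)$, the averages

$$\frac1n\sum_iK_h(X_i-x_j)1\{\varepsilon_i+Z_i'w\le y\}$$

are uniformly within $O_p(h^{-1}n^{-1/2})$ of their expectations. Taking $y=\infty$ gives the bounds on $\widehat p_j$. It also shows that the step function with values $\widehat p_j$ converges to $p$ in $L^1$, in probability. After division by $\widehat p_j$, the displayed distribution function is within $O_p(h+m^{-1}+h^{-1}n^{-1/2})=o_p(\eta)$ of that of $\varepsilon+Z'w$ given $X=x$, by C2.

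For observations with positive weight, the argument of $l$ in $\widehat Q_j(a)$ is $\varepsilon_i+Z_i'w+g(x)-a+O(h+m^{-1})$. Dropping the last term costs $O\{(h+m^{-1})^{1/2}/\eta\}=o(1)$. Integration by parts then replaces the weighted average by its conditional expectation, at a cost of $o_p(1)$.

Finally, $El(\varepsilon+t)$ decreases to $L_\mu(t)$ as $\eta\downarrow0$, uniformly on $\mathcal P_R\times[-R,R]$ by Dini's theorem. This proves the first and third approximations. The second follows from the first and the convergence of the $\widehat p_j$. ∎

**Proof of Theorem 2.** Here $Q(x,a)=L_\mu\{g(x)-a\}$. By Lemma 2, there is $\zeta=o_p(1)$ such that $\widehat g(x)$ is a $\zeta$-maximizer of $Q(x,\cdot)$ on $[-2M,2M]$ for every $x$. Put $u=g-\widehat g$. Since $|\widehat g|\le M$,

$$L_\mu\{u(x)\pm s\}\le L_\mu\{u(x)\}+\zeta\qquad(0<s\le M).$$

Taylor's theorem gives $\sup_x|\dot L_\mu\{u(x)\}|\le\zeta/s+Cs$ for every such $s$, so this supremum is $o_p(1)$. The jumps of $u$ have the same sizes as those of $\widehat g$, and $u(0)=0$. Theorem 1 completes the proof. ∎

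## Appendix B: Proofs of Theorems 3 to 7

**Proof of Theorem 3.** Translate $\varepsilon$ so that $0$ is a mode, and suppose $|U|\le R$. Write $q=q_\mu$, and let

$$\rho(y)=E\{Uf(y-U)\}/q(y)$$

be the conditional mean of $U$ given $\varepsilon+U=y$. It is bounded and continuous, and $D(\mu)=-\int\rho\,\dot q$. Although $\rho$ need not be monotone, we claim that

$$a<b\ \text{ and }\ q(a)=q(b)\quad\Longrightarrow\quad\rho(a)\le\rho(b). \tag{B.1}$$

Put $k(t)=f(b-t)-f(a-t)$. By unimodality, $k\le0$ on $(-\infty,a]$ and $k\ge0$ on $[b,\infty)$. On $[a,b]$, both $f(b-t)$ and $-f(a-t)$ are nondecreasing in $t$. Hence there is $t_0$ with $k(t_0)=0$ and $(t-t_0)k(t)\ge0$ for all $t$. Since $Ek(U)=q(b)-q(a)=0$,

$$q(a)\{\rho(b)-\rho(a)\}=E\{(U-t_0)k(U)\}\ge0, \tag{B.2}$$

which proves (B.1).

By Sard's theorem, almost every $\ell>0$ is a regular value of $q$. For such $\ell$, the set $\{q>\ell\}$ is a finite union of bounded intervals $(a_j(\ell),b_j(\ell))$ with $\dot q(a_j)>0>\dot q(b_j)$. As $\int|\dot q|<\infty$, the area formula gives

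$$D(\mu)=\int_0^\infty\sum_j[\rho\{b_j(\ell)\}-\rho\{a_j(\ell)\}]\,d\ell .$$

Every term is nonnegative by (B.1).

To obtain strict inequality, take any regular value $0<\ell<\min_{[-R,R]}q$. One of its intervals, $(a,b)$, contains $[-R,R]$. Suppose that equality holds in (B.2) for this interval. Then $k$ vanishes at the extreme points $t_1<t_2$ of the support of $\mu$. Both nondecreasing summands of $k$ must then be constant on $[t_1,t_2]$. It follows that $\dot q(b)=E\dot f(b-U)=0$, contradicting regularity. Thus $D(\mu)>0$.

By (A.3), the derivative of the entropy of $\varepsilon+sU$ at $s>0$ is $s^{-1}$ times the value of $D$ at the law of $sU$. It is therefore positive. Finally, (2.2) implies

$$D(\mu)=-E\{u(X)\dot L_\mu(U)\}-w'E\{Z\dot L_\mu(U)\}=0,$$

so $U$ is degenerate at any root. ∎

For the proofs of Theorems 4 and 7, fix $\zeta>0$. By Lemma 2, with probability tending to one, every sweep from every state has the following three properties.

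(S1) $\alpha^+$ is a $\zeta$-maximizer of $J_\mu(\cdot,\beta)$ over feasible curves.

(S2) $\beta^+$ is a $\zeta$-maximizer of $J_\mu(\alpha^+,\cdot)$ over the ball of radius $M$.

(S3) Let $a_0$ be a constant and $\operatorname{osc}g+2\xi\le M$. Suppose that, for every $x$, all $\zeta$-maximizers of $Q(x,\cdot)$ on $[-2M,2M]$ lie within $\xi$ of $g(x)+a_0$. Then $\|\alpha^+-g-a_0\|_\infty\le\xi$.

To see (S3), note that a maximizer of $\widehat Q_j$ on $[-2M,2M]$ is a $\zeta$-maximizer of $Q(x,\cdot)$ for every $x\in I_j$. The separate maximizers therefore form a feasible curve. Consequently $\alpha^+$ must maximize each $\widehat Q_j$ separately.

**Proof of Theorem 4.** We use a block descent argument in the spirit of Grippo and Sciandrone (2000). Let $H_0$ be the entropy of $f$. By Theorem 3, $H(\mu)\ge H_0$, with equality only for point masses. Let $\mu_k$ be the law attached to the $k$th state, and put $e_k=H(\mu_k)-H_0\in[0,C]$.

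Consider a sweep from a state with law $\mu$, and let $\nu$ be the law attached to $(\alpha^+,\beta^+)$. Step (d) leaves the entropy unchanged. By (A.2),

$$\begin{aligned}H(\mu)-H(\nu)={}&\{J_\mu(\alpha^+,\beta)-J_\mu(\alpha,\beta)\}\\&+\{J_\mu(\alpha^+,\beta^+)-J_\mu(\alpha^+,\beta)\}+\mathrm{KL}(q_\nu,q_\mu).\end{aligned} \tag{B.3}$$

Each term in braces is at least $-\zeta$, so $e_{k+1}\le e_k+2\zeta$.

Fix $\epsilon>0$, and suppose that $e_k\ge\epsilon$ for some $k\ge1$. By Theorem 3 and compactness, $D(\mu_k)\ge2d_0$, where $d_0>0$ depends on $\epsilon$ but not on the state or on $n$. At the $k$th state, one of

$$-E\{u(X)\dot L_{\mu_k}(U)\},\qquad -E\{Z'w\,\dot L_{\mu_k}(U)\}$$

is therefore at least $d_0$. Fix $s\in(0,1)$ so small that $\kappa_1=sd_0-Cs^2>0$, where $Cs^2$ bounds the Taylor remainders below.

In the first case, let $g_m\in\mathcal G$ agree with $g$ at the $x_j$. The curve $(1-s)g^{(k)}+sg_m$ is feasible, and it raises $J_{\mu_k}(\cdot,\gamma^{(k)})$ by at least $\kappa_1-C/m$. By (S1) and (B.3), $e_k-e_{k+1}\ge\kappa_1-C/m-2\zeta$.

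In the second case, consider sweep $k$, with $\mu$, $\nu$, $\alpha^+$ and $\beta^+$ as in (B.3). Moving $\beta^+$ to $(1-s)\beta^++s\gamma$ raises $J_\nu(\alpha^+,\cdot)$ by at least $\kappa_1$. By (S2), it raises $J_\mu(\alpha^+,\cdot)$ by at most $\zeta$. If $\zeta\le\kappa_1/2$, then $\sup_{[-R,R]}|L_\mu-L_\nu|\ge\kappa_1/4$. On the compact set of such pairs, the continuous function $\mathrm{KL}(q_\nu,q_\mu)=\int(L_\nu-L_\mu)\,d\nu$ has a positive minimum $\kappa_2$. Hence $e_{k-1}-e_k\ge\kappa_2-2\zeta$.

For small $\zeta$ and large $m$, we thus obtain $\kappa>0$, depending on $\epsilon$ but not on $n$, such that

$$e_{k+1}\le\max(2\epsilon,\ e_{k-1}-\kappa)\qquad(k\ge1).$$

It follows that $e_k\le2\epsilon$ for all $k\ge2C/\kappa+3$.

By compactness, $\operatorname{Var}U\to0$ uniformly over states with $H-H_0\le2\epsilon$, as $\epsilon\to0$. By C2, $\operatorname{Var}U\ge w'E\{\operatorname{Cov}(Z\mid X)\}w\ge|w|^2/C$, so $w\to0$ as well. Lemma 1 then shows that $Q(x,a)$ is uniformly close to

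$$E\log f\{\varepsilon+g(x)-EU-a\}.$$

The continuous function $t\mapsto E\log f(\varepsilon+t)$ has its unique maximum at zero. The corresponding value $a=g(x)-EU$ satisfies $|a|\le\operatorname{osc}g+M+o(1)<2M$. For any small $\xi>0$, we can therefore choose $\epsilon$, and then $\zeta$, so that (S3) applies with $a_0=-EU$. After step (d), $\|g^{(k+1)}-g\|_\infty\le2\xi$. Taking $\xi$ and $\epsilon$ small in terms of $\delta$ completes the proof. ∎

**Proof of Theorem 5.** Let $B=-1$ when $X$ is below its median, and $B=1$ otherwise. Write $\varepsilon=B_0+\sigma W$, where $B_0$ is a random sign and $W$ is an independent standard normal variable. The entropy of $\varepsilon+tB$ equals that of $\sigma W$ plus $I(t)$, the mutual information between $T=B_0+tB$ and $T+\sigma W$.

At $t=1$, the variable $T$ has probabilities $1/4,1/2,1/4$, so $I(1)\le\frac32\log2$. At $t=1/2$ and $t=3/2$, it is uniform on four points at least one unit apart. Rounding $T+\sigma W$ to the nearest point then errs with probability at most $\frac32P(W>2)<0.035$. Fano's inequality gives

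$$I(t)\ge2\log2+0.035\log(0.035/3)+0.965\log0.965>2\log2-0.2>\tfrac32\log2 .$$

Thus $I$ has a local minimum at some $t\in(1/2,3/2)$. There (A.3) gives $\dot L_\mu(t)-\dot L_\mu(-t)=0$, while (A.1) gives $\dot L_\mu(t)+\dot L_\mu(-t)=0$. Both derivatives vanish, which is (2.2). ∎

**Proof of Theorem 6.** We rescale by writing $V=\omega U=\theta(X)+vZ$.

*Step 1: the criterion for large $\omega$.* Let $V$ have any law $\nu$ on a fixed bounded interval, and let $\mu$ be the law of $V/\omega$. Put

$$\ell_\nu(s)=L_\mu(s/\omega),\qquad \chi=Ee^{iV},\qquad r=\lambda|\chi|,\qquad \phi=\arg\chi .$$

Since $\varphi(y-V/\omega)=\varphi(y)\exp\{yV/\omega-V^2/(2\omega^2)\}$,

$$\log q_\mu(y)=\log\varphi(y)+\log\{1+r\cos(\omega y-\phi)\}+O\{(1+|y|)/\omega\}.$$

The function $f(y-s/\omega)$ and its first two derivatives in $s$ differ from those of $\varphi(y)\{1+\lambda\cos(\omega y-s)\}$ by $O(\omega^{-1}e^{-y^2/4})$, for bounded $s$. Insert both expansions into $\ell_\nu(s)=\int f(y-s/\omega)\log q_\mu(y)\,dy$. By the Riemann–Lebesgue lemma, each continuous periodic factor in $\omega y$ may be replaced by its mean. This holds uniformly, because the factors form a compact family. We obtain

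$$\ell_\nu(s)=\int\varphi\log\varphi+G_0(r)+\lambda G_1(r)\cos(s-\phi)+o(1), \tag{B.4}$$

where

$$G_j(r)=\frac1{2\pi}\int_0^{2\pi}(\cos t)^j\log(1+r\cos t)\,dt .$$

The remainder and its first two derivatives in $s$ tend to zero, uniformly in $\nu$ and bounded $s$. Integrating against $\nu$ gives

$$H(\mu)=-\int\varphi\log\varphi-G(\lambda|\chi|)+o(1),\qquad G(r)=G_0(r)+rG_1(r). \tag{B.5}$$

Here $\dot G(r)=G_1(r)>0$ for $0<r<1$.

*Step 2: the design.* Put $\chi_x(v)=\int_0^1e^{ivz}p(x,z)\,dz$ and $A(v)=\int_0^1|\chi_x(v)|\,dx$. Let $v_k=(2k+1)\pi$ and $b=1/20$. Integration by parts and the Riemann–Lebesgue lemma show that, as $k\to\infty$,

$$v_k\chi_x(v_k+s)\to i\{p(x,0)+p(x,1)e^{is}\}$$

uniformly in $x$ and $|s|\le b$. Both boundary values of $p$ are positive. For every large $k$, therefore, $\chi_x(v)$ is bounded away from zero on $0\le x\le1$, $|v-v_k|\le b$, and on this set

$$|\arg\chi_x(v)-\pi/2|\le2b,\qquad A(v_k)>\max\{A(v_k-b),A(v_k+b)\}. \tag{B.6}$$

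Fix such a $k$. Let $\Theta=[-\pi/2-10b,-\pi/2+10b]$. Let $\mathcal S$ be the set of pairs $(\theta,v)$ with $\theta:[0,1]\to\Theta$ measurable and $|v-v_k|\le b$. On $\mathcal S$, the integrand in

$$\chi=\int_0^1e^{i\theta(x)}\chi_x(v)\,dx$$

has argument in $[-12b,12b]$. Hence $|\phi|\le12b$, and $|\chi|$ is bounded away from zero. These bounds persist under weak limits of the law of $V$.

*Step 3: a continuous minimizer on $\mathcal S$.* Fix a large $\omega$, and take a minimizing sequence $(\theta_j,v^{(j)})$ for $H$ on $\mathcal S$. Along a subsequence, $v^{(j)}\to v$ and the laws of $V$ converge to some $\nu$. Define

$$F(x,t)=\int_0^1\ell_\nu(t+vz)p(x,z)\,dz .$$

By (B.4), apart from a term free of $t$, $F$ is uniformly close, with two derivatives in $t$, to

$$\lambda G_1(r)|\chi_x(v)|\cos\{t+\arg\chi_x(v)-\phi\}.$$

For $t\in\Theta$, the argument of the cosine is at most $24b<\pi/2$ in absolute value, and its coefficient is bounded away from zero. Thus $F(x,\cdot)$ is strictly concave on $\Theta$. Its maximizer $\theta^*(x)$ is unique, and hence continuous in $x$. It is also uniformly close to the projection of $\phi-\arg\chi_x(v)$ onto $\Theta$. By (B.6), $\operatorname{osc}\theta^*\le5b$ when $\omega$ is large.

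By (A.2) and Lemma 1, the entropy at $(\theta^*,v)$ is at most

$$-\int F\{x,\theta^*(x)\}\,dx\le\lim_j\Big[-\int F\{x,\theta_j(x)\}\,dx\Big]=\inf_{\mathcal S}H .$$

So $(\theta^*,v)$ minimizes $H$ on $\mathcal S$.

*Step 4: the minimizer is interior.* We always have $|\chi|\le A(v)$. The pair $\theta(x)=-\arg\chi_x(v_k)$, $v=v_k$ lies in $\mathcal S$ and attains $|\chi|=A(v_k)$. For large $\omega$, (B.5) and (B.6) therefore force $|v-v_k|<b$ at the minimizer. Since $\operatorname{osc}\theta^*\le5b$, adding a constant places the range of $\theta^*$ in the interior of $\Theta$ without changing $H$.

It follows that $u=\{\theta^*-\theta^*(0)\}/\omega$, $w=v/\omega$ is an unconstrained local minimum. By (A.3) and continuity in $x$, it solves (2.2). It is a false root because $w\ne0$, and its norm is $O(1/\omega)$. Apply the argument to $N$ different values of $k$, with $\omega$ large enough for all of them. ∎

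**Proof of Theorem 7.** Here $u=-\alpha$ and $w=-\beta$. For a small $r>0$ to be fixed, let $\mathcal T$ be the set of states with

$$u=\sigma\theta,\quad\|\theta\|_\infty\le r^2,\qquad w=6(1+\sigma v),\quad|v|\le r .$$

We show that every sweep maps $\mathcal T$ into itself. In Steps 1–3 we study the population criteria for the two-point design $Z=(3+B)/6$, where $B$ is a random sign independent of $X$. Then

$$U=w/2+B+\sigma\{vB+\theta(X)\}.$$

*Step 1: localization.* Put $\varphi_\theta(y)=E\varphi\{y-\theta(X)\}$ and $\widetilde L(t)=L_\mu(w/2+t)+\log(4\sigma)$. We have

$$4\sigma q_\mu(w/2+y)=\sum_{a,b=\pm1}\varphi_\theta\Big(\frac{y-a-b}{\sigma}-bv\Big). \tag{B.7}$$

The right side is at most $C\exp[-\operatorname{dist}(y,\{-2,0,2\})^2/(4\sigma^2)]$. At least one of $t-1$ and $t+1$ is at distance $\operatorname{dist}(t,\{-1,1\})$ from $\{-2,0,2\}$. Hence

$$\widetilde L(t)\le C-\operatorname{dist}(t,\{-1,1\})^2/(C\sigma^2). \tag{B.8}$$

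In step (b), write the new level of $u$ as $\sigma t$. In step (c), write the updated $u$ as $\sigma\theta^+$, and the new value of $w$ as $w+6\sigma s$. Up to a constant, the criteria $Q$ and $J_\mu$ become

$$\frac12\sum_{b=\pm1}\widetilde L\{b+\sigma(bv+t)\},\qquad \frac12\sum_{b=\pm1}E\widetilde L[b+\sigma\{bv+\theta^+(X)+(3+b)s\}]. \tag{B.9}$$

In each criterion the two arguments move in the same direction, so one of them leaves $[-1,1]$. By (B.8), the criteria are at most $C-t^2/C$ and $C-s^2/C$, respectively, provided $\|\theta^+\|_\infty\le1$. These bounds are uniform in $\sigma$.

*Step 2: the limiting sweep.* Let $W$ be standard normal. By (B.7) and dominated convergence, as $\sigma\to0$,

$$\begin{aligned}\widetilde L(b+\sigma y)\to\Psi_b(y):={}&\tfrac12E\log\varphi_\theta(W+y-bv)\\&+\tfrac12E\log\{\varphi_\theta(W+y-v)+\varphi_\theta(W+y+v)\},\end{aligned}$$

uniformly over bounded $y$ and over the allowed $\theta$ and $v$. Indeed, the omitted summands tend to zero, and the logarithms are bounded in absolute value by $C(1+W^2)$.

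If $T$ is a random variable with $|T|\le2r$, the second derivative of $\log E\varphi(y-T)$ equals $-1$ plus a conditional variance of $T$, so it lies in $[-1,-1+4r^2]$. The first derivative at zero is $ET+O(r^3)$. For small $r$, therefore,

$$\ddot\Psi_b\le-\tfrac12,\qquad \dot\Psi_b(y)=-y+bv/2+O\{r^2(1+|y|)\}.$$

The limit of the first criterion in (B.9) is strongly concave, and its maximizer satisfies $t^*=O(r^2)$. With $\theta^+\equiv t^*$, the limit of the second is also strongly concave. Its maximizer $s^*$ solves

$$0=\sum_{b=\pm1}(3+b)\dot\Psi_b\{bv+t^*+(3+b)s^*\}=-v-20s^*+O\{r^2(1+|s^*|)\}.$$

Thus $v+s^*=0.95v+O(r^2)$. Fix $r$ so small that $|v+s^*|\le0.96r$ throughout $\mathcal T$.

*Step 3: approximate maximizers.* The bounds of Step 1 confine approximate maximizers of (B.9) to a fixed bounded set. Uniform convergence and strong concavity then allow the following choices, uniformly over $\mathcal T$ and all sufficiently small $\sigma$. First choose $\xi\le r^2/2$ and $\zeta_1>0$ such that, whenever $\|\theta^+-t^*\|_\infty\le\xi$, every $\zeta_1$-maximizer of the second criterion is within $0.04r$ of $s^*$. Then choose $\zeta_0\in(0,\zeta_1]$ such that every $\zeta_0$-maximizer of the first is within $\xi$ of $t^*$. Since $M\ge7$, both $t^*$ and $s^*$ correspond to points in the search ranges when $\sigma$ is small.

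*Step 4: a smooth design and sampling error.* Fix such a $\sigma$ with $6\sigma r\le1$. Replace the two-point law of $Z$ by a weakly close law with a positive, infinitely differentiable density on $[0,1]$, still independent of $X$. By the uniform continuity in Lemma 1, this can be done so that $Q$ and $J_\mu$ change by at most $\zeta_0/4$, uniformly over all states and arguments.

Conditions C1–C4 now hold. Apply (S2) and (S3) with $\zeta=\zeta_0/2$. With probability tending to one, every sweep from $\mathcal T$ has $\|\theta^+-t^*\|_\infty\le\xi$ and $|s-s^*|\le0.04r$. After step (d),

$$\|\theta^+-\theta^+(0)\|_\infty\le2\xi\le r^2,\qquad |v+s|\le r,$$

so the new state lies in $\mathcal T$. This holds on a single event for all states, and hence for all iterations. Every start in the statement lies in $\mathcal T$ if $\delta=\sigma r^2$. On $\mathcal T$ we have $|\beta-\gamma|\ge6-6\sigma r\ge5$. ∎
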